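\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}

\title{The attainable contraction rates for Bayesian inverse problems with prescribed spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\normal}{{\mathcal N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spn}{span}
\def\eps{\epsilon}

\begin{document}

\begin{abstract}
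We fix a mildly ill-posed linear operator and the eigenvalues $k^{-1-2\delta}$ of a Gaussian
prior, and determine which rates occur as the eigenbasis of the prior ranges over all orthonormal
bases. No relation between the prior and the operator is assumed. For true solutions in the
Cameron-Martin space, we describe the attainable contraction rates up to constants. We then give
necessary and sufficient conditions for a function of the smoothness $\gamma$ to be the
contraction exponent of some basis.

Further, we solve the same problem for minimax rates. If the minimax rate is written as
$n^{-\gamma/(2\gamma+2a+1)}$, the degree of ill-posedness $a$ may depend on $\gamma$. Apart from
the lower bound given by the singular values, the only restriction is that $2/(2a+1)$ be a
nonincreasing $1$-Lipschitz function of $1/\gamma$. We also find the largest possible gap between
the minimax rate and the rate of an optimally scaled prior on its Cameron-Martin ball.
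\end{abstract}
\maketitle

\section{Introduction}\label{sec-intro}

We wish to recover an element $u$ of a Hilbert space $\calH_1$ from the observation
\begin{equation}\label{eqn:model}
  y = G(u) + \frac{1}{\sqrt n}\,\eta ,
\end{equation}
where $G:\calH_1\to\calH_2$ is linear and injective, with singular values of order $k^{-\alpha}$,
and $\eta$ is white noise. A centered Gaussian prior for $u$ consists of a sequence of variances,
here $k^{-1-2\delta}$, and an orthonormal basis $\{\varphi_k\}$ along which they are placed. The
same basis defines the Sobolev balls which measure the smoothness $\gamma$ of the true solution.

In the conjugate case, where $\{\varphi_k\}$ is the singular basis of $G$ in its natural order, the
rate at which the posterior contracts and the minimax rate are respectively
\begin{equation}\label{eqn:classical}
  n^{-\frac{\gamma\wedge\delta}{2\delta+2\alpha+1}}
  \qquad\text{and}\qquad
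  n^{-\frac{\gamma}{2\gamma+2\alpha+1}},
\end{equation}
see \cite{Zanten}. Much of the later literature recovers these rates for other bases, under
conditions which tie the basis to $G$.

Some condition is needed. At the end of \cite{Madhuresh}, Madhuresh observes that the contraction
rate can be made arbitrarily slow by permuting the basis while both spectra are kept fixed, and
concludes that different bases must be examined one at a time. This suggests a question. \emph{With
both spectra fixed, exactly which rates occur as the basis varies?} Equivalently, what is true of
contraction rates and minimax rates in every non-conjugate problem?

We answer this question up to constants at a single smoothness, and at the level of exponents for
all smoothness levels simultaneously. The two answers are of different kinds. At a single
smoothness, permutations already produce every possible rate. As functions of $\gamma$, however,
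permutations produce only small modifications of \eqref{eqn:classical}, whereas general bases
produce infinite dimensional families of exponents. These families are cut out by a few
inequalities. The inequalities transfer a rate known at one smoothness to other smoothness levels
with no information on the basis, and our constructions show that they cannot be improved.

Section~\ref{sec-rates} contains the definitions and a comparison with earlier work. In
Section~\ref{sec-main} we state the theorem on contraction exponents and prove that its conditions
are necessary. The examples of Section~\ref{sec-examples} prove that they are sufficient. Minimax
rates and scaled priors are treated in Section~\ref{sec-minimax}.

\section{Contraction rates and their exponents}\label{sec-rates}

\subsection{Basic setup}

The spaces $\calH_1$ and $\calH_2$ are real, separable and infinite dimensional. We write
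$A=G^TG$, and assume that $A$ has an orthonormal eigenbasis $\{e_k\}$ with nonincreasing
eigenvalues $\rho_k^2$, where
\[
  \rho_k\asymp k^{-\alpha},\qquad \alpha>0 .
\]
Noise with covariance $\zeta$ is covered by making this assumption on $\zeta^{-1/2}G$. The
parameter $n\ge1$ is allowed to be real. Constants in $\lesssim$ and $\asymp$ may depend on the
operator, the basis and the smoothness parameters.

Given an orthonormal basis $\varphi=\{\varphi_k\}$ of $\calH_1$, define $L$ by
$L\varphi_k=k\varphi_k$. For $\gamma>0$, let $\calH^\gamma$ be the domain of $L^\gamma$, with norm
$\|u\|_\gamma=\|L^\gamma u\|$ and unit ball $\Theta^\gamma$. We fix $\delta>0$ and put
\[
  s=\delta+\tfrac12,\qquad \calC=L^{-2s}.
\]
The prior is $\normal(0,\calC/R_n^2)$, and its Cameron-Martin space is $\calH^s$. The scale $R_n$
equals $1$ unless we say otherwise. We call $\varphi$ a \emph{permuted basis} if it is a
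rearrangement of $\{e_k\}$.

For $t\ge0$ let
\[
  B_t=(I+t\,\calC A)^{-1},\qquad S_t=B_t\,\calC=(L^{2s}+tA)^{-1}.
\]
Note that $I-B_t=tS_tA$. With $t=n/R_n^2$, the posterior $\mu_n^y$ is Gaussian with mean
$tS_tG^Ty$ and covariance $(t/n)S_t$, see \cite[Proposition 3.1]{Zanten}. When the true solution is
$u_0$, the posterior mean has bias $-B_tu_0$ and covariance $(t^2/n)S_tAS_t\le (t/n)S_t$.

\subsection{Definition of contraction rates}

We need lower bounds as well as upper bounds, so we work with the quantity
\begin{equation}\label{eqn:xi}
  \xi_n(\gamma)^2=\|B_tL^{-\gamma}\|^2+\frac tn\tr S_t,\qquad t=n/R_n^2 .
\end{equation}
The following claim, proved in the appendix, justifies calling $\xi_n(\gamma)$ \emph{the}
contraction rate on $\Theta^\gamma$.

\begin{claim}\label{claim:exact}
For all $n$ and all $M>0$,
\begin{align*}
  \sup_{u_0\in\Theta^\gamma}\EE_{u_0}\,\mu_n^y\{u:\|u-u_0\|>M\xi_n(\gamma)\}&\le 2/M^{2},\\
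  \inf_{u_0\in\Theta^\gamma}\EE_{u_0}\,\mu_n^y\{u:\|u-u_0\|\le\xi_n(\gamma)/M\}&\le 2/M .
\end{align*}
\end{claim}

The minimax risk is $r_n(\gamma)=\inf_{\hat u}\sup_{u_0\in\Theta^\gamma}\EE_{u_0}\|\hat u-u_0\|^2$.
Taking $\hat u$ to be the posterior mean shows that $r_n(\gamma)\le\xi_n(\gamma)^2$ for every choice
of scale.

\subsection{Definition of exponents}

For a positive function $f$ on $[1,\infty)$, let
\[
  \ex f=\liminf_{t\to\infty}\frac{-\log f(t)}{\log t}=\sup\{\beta: f(t)=O(t^{-\beta})\}.
\]
We call the exponent \emph{exact} if the lower limit is a limit.

\begin{definition}
The bias, spread, contraction and minimax exponents of $\varphi$ are
\[
  b_\varphi(\gamma)=\ex\|B_tL^{-\gamma}\|,\quad v_\varphi=\ex\sqrt{\tr S_t},\quad
  \tau_\varphi(\gamma)=\ex\xi_n(\gamma),\quad m_\varphi(\gamma)=\ex\sqrt{r_n(\gamma)} .
\]
The effective degree of ill-posedness $a_\varphi(\gamma)$, possibly infinite, is defined by
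\[
  m_\varphi(\gamma)=\frac{\gamma}{2\gamma+2a_\varphi(\gamma)+1}.
\]
\end{definition}

By \eqref{eqn:xi}, $\tau_\varphi(\gamma)=b_\varphi(\gamma)\wedge v_\varphi$. The number $v_\varphi$
is also the contraction exponent at the single true solution $u_0=0$.

\subsection{Our contribution and relation to previous work}

Contraction rates for non-conjugate priors were obtained by Agapiou, Larsson and Stuart
\cite{Agapiou} under norm equivalences between the operators, and by Ray \cite{Ray} under
conditions on the inner products $\langle\varphi_k,e_l\rangle$. The paper \cite{Madhuresh} weakens
the latter conditions and gives examples in which scaled priors are minimax for $\gamma\le s$.
Knapik and Salomond \cite{Salomond} bound the rate by a modulus of continuity, which has to be
computed in each problem. The most complete results that we know of are those of Gugushvili, van der
Vaart and Yan \cite{Yan}, Math\'e \cite{Mathe}, and Agapiou and Math\'e \cite{AgapiouMathe}. They
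rest on link conditions, of which $\|Gu\|\asymp\|L^{-\alpha}u\|$ is the prototype \cite{Natterer}.
Minimax rates under such conditions are given in \cite{Mair,Chen}.

Without a link condition, Juditsky and Nemirovski \cite{JN} prove, in finite dimensions, that linear
estimators are minimax up to a logarithmic factor over a class of sets which includes ellipsoids. We
borrow from them the comparison with Gaussian Bayes risks in the proof of Lemma~\ref{lem:minimax}.
Their result does not say which rates are possible. On that question, the only earlier result that
we know is the claim in \cite[Section 5]{Madhuresh} recalled in the introduction.

\subsubsection{Our contribution}

\begin{itemize}
\item[1)] {\bf Theorem \ref{thm:posterior}:} We find all functions $\tau_\varphi$. In particular,
polynomial contraction at $u_0=0$ always extends a definite distance beyond the Cameron-Martin
space, and we compute the sharp distance.
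\item[2)] {\bf Theorem \ref{thm:single}:} We find, up to constants, all contraction rates on the
Cameron-Martin ball and all minimax rates on a given Sobolev ball.
\item[3)] {\bf Theorem \ref{thm:degree}:} We find all functions $a_\varphi$. They are constant for
permuted bases, but not in general.
\item[4)] {\bf Theorem \ref{thm:scaled}:} For every basis, a scaled prior loses less than half a
degree of ill-posedness on its Cameron-Martin ball. We give the largest possible loss.
\end{itemize}
Severely ill-posed operators are not treated in this paper.

\section{Attainable exponents and contraction lemmas}\label{sec-main}

\subsection{Attainable exponents}

\begin{theorem}\label{thm:posterior}
Let $b:(0,s]\to\real$ and $v\in\real$. There is an orthonormal basis $\varphi$ with $b_\varphi=b$ on
$(0,s]$ and $v_\varphi=v$ if and only if $b$ is concave,
\begin{equation}\label{eqn:cond-b}
  b(s)-\frac12\le b(\gamma)\le\frac{\gamma}{s}\,b(s)\qquad\text{for } 0<\gamma\le s,
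\end{equation}
and
\begin{equation}\label{eqn:cond-v}
  \frac{\delta}{s}\,b(s)\le v\le b(s)\wedge\frac{\delta}{2s+2\alpha}.
\end{equation}
The basis can be chosen so that these exponents are exact. It can be chosen to be a permuted basis
if and only if $b(\gamma)/\gamma$ is constant.

Consequently, the attainable contraction exponents are exactly the functions
$\tau(\gamma)=b(\gamma\wedge s)\wedge v$ with $(b,v)$ as above.
\end{theorem}

\begin{corollary}\label{cor:transfer}
For every basis and every $\gamma>0$,
\[
  v_\varphi-\frac{(s-\gamma)_+}{2s}\;\le\;\tau_\varphi(\gamma)\;\le\;
  \frac{\gamma\wedge\delta}{\delta}\,v_\varphi .
\]
For each value of $v_\varphi$ in $[0,\delta/(2s+2\alpha)]$, either bound is attained for all
$\gamma$ by some basis. If $v_\varphi>0$, then $\tau_\varphi$ increases strictly up to a point of
$[\delta,\delta+\frac12]$ and is constant after it, and every point of this interval occurs.
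\end{corollary}

\begin{proof}
Concavity and \eqref{eqn:cond-b} give $b(\gamma)\ge b(s)-(s-\gamma)/(2s)$. Both bounds now follow
from \eqref{eqn:cond-b} and \eqref{eqn:cond-v}. They are attained by $b(\gamma)=v-(s-\gamma)/(2s)$
and $b(\gamma)=v\gamma/\delta$. For the last statement, all slopes of $b$ are at least $b(s)/s>0$,
and $b(\delta)\le v\le b(s)$. A given point $\gamma_*$ is obtained from $b(\gamma)=x\gamma$ and
$v=x\gamma_*$ with $x>0$ small.
\end{proof}

\begin{remark}
Thus the rate $n^{-v}$ at $u_0=0$ guarantees a polynomial rate on $\Theta^\gamma$ for all
$\gamma>s(1-2v)$, provided $v>0$. Below this threshold the exponent may be negative. By the
Banach-Steinhaus theorem, the bias is then unbounded at some fixed $u_0\in\Theta^\gamma$.
\end{remark}

\subsection{Contraction lemmas}

Let $\lambda_j^\gamma(t)$ be the $j$th largest eigenvalue of $(L^{2\gamma}+tA)^{-1}$. By the min-max
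theorem,
\begin{equation}\label{eqn:minmax}
  \frac1{\lambda_j^\gamma(t)}=\min_{\substack{E\subset\calH^\gamma\\ \dim E=j}}\
  \max_{\substack{u\in E\\ \|u\|=1}}\left(\|u\|_\gamma^2+t\|Gu\|^2\right).
\end{equation}
In particular $\lambda_j^\gamma(t)$ is nonincreasing in $t$, and $t\lambda_j^\gamma(t)$ is
nondecreasing.

\begin{lemma}\label{lem:eigen}
For every basis, $\lambda_j^\gamma(t)\to0$ as $t\to\infty$, and
\[
  \left((2j)^{2\gamma}+t\rho_j^2\right)^{-1}\le\lambda_j^\gamma(t)\le j^{-2\gamma}.
\]
Hence, for $t\ge1$, we have $\|S_t\|\gtrsim t^{-s/(s+\alpha)}$ and
$t^{-\delta/(s+\alpha)}\lesssim\tr S_t\lesssim\|S_t\|^{\delta/s}$.
\end{lemma}

\begin{proof}
The operator equals $L^{-\gamma}(I+tL^{-\gamma}AL^{-\gamma})^{-1}L^{-\gamma}$. The middle factor
tends strongly to $0$ because $A$ is injective, and $L^{-\gamma}$ is compact, so the product tends
to $0$ in norm. The upper bound is the value at $t=0$. For the lower bound, use in
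\eqref{eqn:minmax} a subspace of $\spn\{\varphi_1,\dots,\varphi_{2j}\}$ orthogonal to
$e_1,\dots,e_j$.

Taking $j\asymp t^{1/(2s+2\alpha)}$ gives the two lower bounds on $S_t$. Finally,
$\tr S_t\le\sum_j(\|S_t\|\wedge j^{-2s})\lesssim\|S_t\|^{\delta/s}$.
\end{proof}

\begin{lemma}\label{lem:bias}
For every basis and every $t>0$ the following hold.
\begin{itemize}
\item[(i)] The function $\gamma\mapsto\log\|B_tL^{-\gamma}\|$ is convex and nonincreasing on
$[0,\infty)$.
\item[(ii)] $\|B_tL^{-s}\|^2\le\|S_t\|\le t^{-1}\int_0^t\|B_{t'}L^{-s}\|^2\,dt'$.
\item[(iii)] $\|B_t\|\le1+\|G\|\,(t\|S_t\|)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|B_tL^{-\gamma}\|=\sup_{\|h\|=1}\|L^{-\gamma}B_t^Th\|$, so (i) follows from H\"older's
inequality and $L\ge1$. For (ii), let $F_t=(I+tL^{-s}AL^{-s})^{-1}$. Then $B_tL^{-s}=L^{-s}F_t$ and
$S_t=L^{-s}F_tL^{-s}$, while the spectral theorem gives
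$F_t^2\le F_t=t^{-1}\int_0^tF_{t'}^2\,dt'$. For (iii), write
$I-B_t=tS_t^{1/2}(GS_t^{1/2})^TG$ and note that $t\|GS_t^{1/2}\|^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:posterior}, the only if part]
By Lemma~\ref{lem:bias}(ii), for $0\le\beta<1/2$ the statements $\|B_tL^{-s}\|=O(t^{-\beta})$ and
$\|S_t\|=O(t^{-2\beta})$ are equivalent. By Lemma~\ref{lem:eigen} they fail when $\beta$ is close to
$1/2$. Since $S_t=B_tL^{-2s}$, we obtain
\begin{equation}\label{eqn:doubling}
  b_\varphi(2s)=\ex\|S_t\|=2b_\varphi(s)<1 .
\end{equation}
Now \eqref{eqn:cond-v} follows from $\|S_t\|\le\tr S_t$ and Lemma~\ref{lem:eigen}. The left
inequality in \eqref{eqn:cond-b} follows from Lemma~\ref{lem:bias}(iii).

A lower limit of concave functions is concave, so $b_\varphi$ is concave on $(0,2s]$ by
Lemma~\ref{lem:bias}(i). At the points $\gamma<s<2s$ this gives
\[
  (2s-\gamma)\,b_\varphi(s)\ge s\,b_\varphi(\gamma)+(s-\gamma)\,b_\varphi(2s).
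\]
By \eqref{eqn:doubling}, this is the right inequality in \eqref{eqn:cond-b}. Lastly, for
$\gamma\ge s$ we have $b_\varphi(\gamma)\ge b_\varphi(s)\ge v_\varphi$, so that
$\tau_\varphi(\gamma)=v_\varphi$.
\end{proof}

The identity \eqref{eqn:doubling} is a relative of the doubling of convergence orders in kernel
interpolation \cite{Schaback}.

\section{Examples}\label{sec-examples}

In this section we prove the rest of Theorem~\ref{thm:posterior}. We fix $(b,v)$ satisfying its
conditions and put $x=b(s)/s$. By \eqref{eqn:cond-v},
\[
  0\le x\le\frac1{2s+2\alpha},\qquad \delta x\le v\le sx .
\]

\subsection{Assembling a basis from blocks}

By a \emph{pair} we mean operators $(L,A)$ on a finite dimensional or separable Hilbert space, where
$L\ge1$ is self adjoint with compact inverse and $A$ is compact, positive and injective. The
eigenvalues of $L$ are its \emph{frequencies}, and those of $G=A^{1/2}$ are its \emph{singular
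values}. The quantities $B_t$, $S_t$ and $\lambda_j^\gamma$ make sense for any pair. In a direct sum
of pairs, $\|B_tL^{-\gamma}\|$ is the supremum over the summands and $\tr S_t$ is the sum.

Up to unitary equivalence, choosing a basis is the same as choosing a pair with frequencies
$1,2,\dots$ and singular values $\rho_1,\rho_2,\dots$. A pair is \emph{diagonal} if $L$ and $A$ have
a common eigenbasis. We then describe it by its list $(\kappa_i,\sigma_i)$ of frequencies and
singular values. The \emph{conjugate pair} is the diagonal pair $(i,i^{-\alpha})$.

\begin{lemma}\label{lem:sort}
Suppose that the frequencies and the singular values of a pair can be enumerated so that
$\kappa_i\gtrsim i$ and $\sigma_i\lesssim i^{-\alpha}$. Form its direct sum with the conjugate pair.
By multiplying eigenvalues by factors bounded above and below, without changing eigenvectors, we can
give this sum any prescribed frequencies of order $i$ and singular values of order $i^{-\alpha}$.

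This changes $\lambda_j^\gamma(t)$ by factors bounded above and below uniformly in $j$ and $t$. For
a diagonal pair the same is true of $\|B_tL^{-\gamma}\|$.
\end{lemma}

\begin{proof}
For $N\ge1$, the sum has $\asymp N$ frequencies not exceeding $N$ and $\asymp N$ singular values not
less than $N^{-\alpha}$. Its ordered frequencies and singular values therefore have orders $i$ and
$i^{-\alpha}$, and we replace them by the prescribed ones. The quadratic form in \eqref{eqn:minmax}
changes by a bounded factor. The last statement follows from \eqref{eqn:diag} below.
\end{proof}

\subsection{Permuted bases}\label{subsec-perm}

For a diagonal pair, put $t_i=\kappa_i^{2s}/\sigma_i^2$. Then
\begin{equation}\label{eqn:diag}
  \|B_tL^{-\gamma}\|=\sup_i\frac{\kappa_i^{-\gamma}}{1+t/t_i},\qquad
  \tr S_t=\sum_i\frac{\kappa_i^{-2s}}{1+t/t_i}.
\end{equation}
For $0\le\beta\le1$, the first quantity is $O(t^{-\beta})$ if and only if
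$t_i^\beta\lesssim\kappa_i^\gamma$. Hence a permuted basis has
$b_\varphi(\gamma)=\gamma\liminf_i\log\kappa_i/\log t_i$ on $(0,s]$, and $b_\varphi(\gamma)/\gamma$
is constant.

Conversely, suppose that $x>0$, and write $v=x(s-\nu/2)$ with $0\le\nu\le1$. Take
$\kappa_i=i^{1/\nu}$ if $\nu>0$ and $\kappa_i=2^i$ if $\nu=0$, and let
$\sigma_i^2=\kappa_i^{2s-1/x}\le i^{-2\alpha}$. Then $t_i=\kappa_i^{1/x}$. Splitting
\eqref{eqn:diag} at $\kappa_i=t^x$ gives
\[
  \|B_tL^{-\gamma}\|\asymp t^{-x\gamma}\quad(0<\gamma\le s),\qquad \tr S_t\asymp t^{-2v}.
\]
If $x=0$, then $v=0$, and we take the pair $(i,e^{-i})$, for which both quantities decay like powers
of $\log t$.

The conjugate pair has exponents $\gamma/(2s+2\alpha)\ge x\gamma$ and $\delta/(2s+2\alpha)\ge v$.
Therefore Lemma~\ref{lem:sort} yields a diagonal pair with exact exponents $x\gamma$ and $v$, and
with any prescribed spectra of orders $i$ and $i^{-\alpha}$. This proves the statement on permuted
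bases.

\subsection{Rotated bases}\label{subsec-rot}

We now lower the bias exponent from $x\gamma$ to $b(\gamma)$ by adding finite blocks. In each block,
the posterior mistakes components of the true solution at many high frequencies for a much larger
component at one low frequency. The size of this effect is prescribed by the function
\[
  \chi(z)=\inf_{0<\gamma\le s}\{(x+z)\gamma-b(\gamma)\},\qquad z\ge0 .
\]
It is concave. Using \eqref{eqn:cond-b}, and taking $\gamma=s$ and $\gamma\to0$ for the upper
bounds, we get
\begin{equation}\label{eqn:chi}
  0\le\chi(z)\le sz\wedge\left(\tfrac12-sx\right).
\end{equation}
So $\chi$ is continuous, $\chi(0)=0$, and $\chi$ is subadditive. Every supporting line of $b$ at a
point of $(0,s)$ has slope at least $x$, again by \eqref{eqn:cond-b}. Therefore
\begin{equation}\label{eqn:dual}
  b(\gamma)=\min_{z\ge0}\{(x+z)\gamma-\chi(z)\},\qquad 0<\gamma\le s,
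\end{equation}
where for $\gamma=s$ the minimum is at $z=0$.

\subsubsection{Construction of the blocks}

We build one block for each $r=1,2,\dots$ in turn. It will use $2(r^2+1)$ even frequencies, and the
same number of singular values $\rho_k$ with $k$ even. Thus at most $4r^3$ of each are used up to
and including step $r$. Put
\[
  T=e^{r^2},\qquad z_j=j/r\quad(0\le j\le r^2).
\]
Below, $o(1)$ refers to $r\to\infty$ and is uniform in the indices $i,j$.

Let $k_j$ be the smallest even integer not less than $T^{x+z_j}$ which has not yet been used as a
frequency. Then $k_j\le T^{x+z_j}+10r^3$, so $k_j=T^{x+z_j+o(1)}$. On the span of the vectors
$\varphi_{k_j}$ define
\[
  f_j=T^{\chi(z_j)-sz_j},\qquad g_i=\sum_{j\ge i}f_j\,\varphi_{k_j}.
\]
We have $f_j\le f_0=1$, and $f_j\le f_if_{j-i}$ for $i\le j$ by subadditivity.

Let $w_0=g_0/\|g_0\|$. For $1\le i\le r^2$, let $w_i$ be a unit vector in
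$\spn\{\varphi_{k_{i-1}},g_i\}$ orthogonal to $g_{i-1}$. This is the classical Helmert
construction. The $w_i$ are orthonormal, because $w_i$ is supported on the coordinates $j\ge i-1$,
and on these coordinates all earlier vectors are proportional to $g_{i-1}$. The coordinates $w_{ij}$
of $w_i$ satisfy
\[
  |w_{i,i-1}|\le1,\qquad |w_{ij}|\le f_j/f_i\le f_{j-i}\quad(j\ge i).
\]
It follows that $\|L^{-s}w_i\|\le T^{-s(x+z_i)+o(1)}$ and, for $0\le\gamma\le s$,
\[
  \|L^{s-\gamma}w_i\|\le T^{s(x+z_i)-\gamma z_i+o(1)}\ \sup_{z\ge0}T^{\chi(z)-(x+z)\gamma}.
\]
Using \eqref{eqn:dual} for $\gamma>0$ and \eqref{eqn:chi} for $\gamma=0$, we obtain
\begin{equation}\label{eqn:w}
  \|L^{-s}w_i\|\,\|L^{s-\gamma}w_i\|\le T^{-b(\gamma)-\gamma z_i+o(1)},\qquad
  \|L^sw_i\|^2\le T^{1+2sz_i+o(1)}.
\end{equation}

With the notation $(g\otimes h)u=\langle h,u\rangle g$, define
\[
  A_r=\sum_i t_i^{-1}\,(L^sw_i)\otimes(L^sw_i),\qquad t_i=K_r\,T^{1+2sz_i},
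\]
where $K_r\ge1$ is the least number for which $\|A_r\|\le\rho_{10r^3}^2$. By \eqref{eqn:w},
$K_r=T^{o(1)}$. The operator $L^{-s}A_rL^{-s}$ has eigenpairs $(w_i,1/t_i)$. For this block,
therefore,
\begin{equation}\label{eqn:block}
  B_tL^{-\gamma}=\sum_i\frac{(L^{-s}w_i)\otimes(L^{s-\gamma}w_i)}{1+t/t_i},\qquad
  \tr S_t=\sum_i\frac{\|L^{-s}w_i\|^2}{1+t/t_i}.
\end{equation}

\subsubsection{Upper bounds}

Fix $\gamma\in(0,s]$ and $-1\le\beta<b(\gamma)$. We have $2sb(\gamma)\le2sx\gamma\le\gamma$. So by
\eqref{eqn:w}, the $i$th numerator in the first sum of \eqref{eqn:block} has norm at most
$T^{o(1)}t_i^{-b(\gamma)}$.

If $\beta\ge0$, we use $(1+t/t_i)^{-1}\le(t_i/t)^\beta$ and $t_i\ge T$ to bound the sum by
$T^{\beta-b(\gamma)+o(1)}t^{-\beta}$. If $\beta<0$, the same bound holds for $(I-B_t)L^{-\gamma}$,
whose coefficients satisfy $(1+t_i/t)^{-1}\le(t_i/t)^\beta$. In both cases, for all large $r$,
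\begin{equation}\label{eqn:upper-b}
  \|B_tL^{-\gamma}\|\le2t^{-\beta}\qquad\text{for all }t\ge1 .
\end{equation}
Similarly $\|L^{-s}w_i\|^2\le T^{o(1)}t_i^{-2sx}$, since $2sx\le1$. Hence, if $0<\beta<sx$, then for
all large $r$,
\begin{equation}\label{eqn:upper-v}
  \tr S_t\le2^{-r}t^{-2\beta}\qquad\text{for all }t\ge1 .
\end{equation}

\subsubsection{Lower bound}

Only $w_0$ and $w_1$ have a component along $\varphi_{k_0}$. As the matrix $(w_{ij})$ is orthogonal,
$w_{00}w_{0j}+w_{10}w_{1j}=0$ for $j\ge1$. For such $j$, \eqref{eqn:block} gives
\[
  |\langle B_tL^{-\gamma}\varphi_{k_j},\varphi_{k_0}\rangle|
  =k_0^{-s}\,k_j^{s-\gamma}\,\frac{f_j}{\|g_0\|^2}\cdot
  \frac{t/t_0-t/t_1}{(1+t/t_0)(1+t/t_1)} .
\]
Let $e^{r^2}\le t\le e^{(r+1)^2}$. Then $t$, $t_0$ and $t_1$ are all $T^{1+o(1)}$, and
$t_1\ge2t_0$, so the last factor is $T^{o(1)}$. Also $1\le\|g_0\|^2\le r^2+1$. The matrix entry is
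therefore $T^{\chi(z_j)-(x+z_j)\gamma+o(1)}$. Choosing $z_j$ to converge to a minimizer in
\eqref{eqn:dual}, we get
\begin{equation}\label{eqn:lower-b}
  \|B_tL^{-\gamma}\|\ge t^{-b(\gamma)-o(1)}\qquad\text{for }e^{r^2}\le t\le e^{(r+1)^2}.
\end{equation}

\subsubsection{Matching the singular values}

The eigenvalues of $A_r$ need not be among the $\rho_k^2$. We cannot round them, since the bias of a
pair which is not diagonal depends on cancellations. We enlarge the block instead.

Let $(h_i,\sigma_i^2)$ be the eigenpairs of $A_r$. By the choice of $K_r$, there are distinct unused
even indices $l_i\le10r^3$ and $l_i'$ with $\rho_{l_i'}\le\sigma_i\le\rho_{l_i}$. Adjoin new
orthonormal vectors $h_i'$. On each plane $\spn\{h_i,h_i'\}$, choose a symmetric operator with
eigenvalues $\rho_{l_i}^2,\rho_{l_i'}^2$ whose diagonal entry at $h_i$ is $\sigma_i^2$. The direct
sum of these operators has compression $A_r$ to the original block.

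Give the $h_i'$ distinct unused even frequencies. By Lemma~\ref{lem:dilation}, these can be taken so
large that, for all $t\ge1$ and $1/r\le\gamma\le s$, the enlargement changes $\|B_tL^{-\gamma}\|$ by
at most $2^{-r}t^{-\gamma/(2s+\alpha)}$ and $\tr S_t$ by at most $2^{-r}t^{-s/(s+\alpha)}$. This
completes step $r$.

\begin{proof}[Proof of Theorem \ref{thm:posterior}, the if part]
No odd frequency and no $\rho_k$ with $k$ odd is ever used. The unused values therefore have orders
$i$ and $i^{-\alpha}$, and we assign them to the diagonal pair of Subsection~\ref{subsec-perm}. The
direct sum of this pair and all the enlarged blocks defines a basis $\varphi$.

Fix $\gamma\in(0,s]$. Since $b(\gamma)\le x\gamma<\gamma/(2s+\alpha)$ and $2sx\le s/(s+\alpha)$,
the bounds \eqref{eqn:upper-b}--\eqref{eqn:lower-b} hold for the enlarged blocks with $r$ large, up
to a factor $2$. Each of the finitely many remaining blocks has
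$\|B_tL^{-\gamma}\|=O(t^{-\gamma/(2s)})$ and $\tr S_t=O(1/t)$, by \eqref{eqn:finite}. The diagonal
part has exact bias exponent $x\gamma\ge b(\gamma)$. Hence
$\|B_tL^{-\gamma}\|=t^{-b(\gamma)+o(1)}$ for the basis $\varphi$.

The diagonal part contributes $t^{-2v+o(1)}$ to $\tr S_t$. The blocks together contribute at most
$t^{-2sx+o(1)}$, by \eqref{eqn:upper-v} if $x>0$ and by $\tr S_t\le\tr\calC$ if $x=0$. As $v\le sx$,
we conclude that $\tr S_t=t^{-2v+o(1)}$.
\end{proof}

\section{Minimax rates}\label{sec-minimax}

\subsection{A formula for the minimax risk}

For any pair, define
\[
  \omega_n(\gamma)=\sup_{j\ge1}\lambda_j^\gamma(n/j).
\]

\begin{lemma}\label{lem:minimax}
For every basis and every $\gamma>0$,
\[
  \frac17\,\omega_n(\gamma)\le r_n(\gamma)\le2\sum_{j\ge1}\frac{\lambda_j^\gamma(n/j)}{j}
  \lesssim\omega_n(\gamma)\log\frac{e}{\omega_n(\gamma)} .
\]
\end{lemma}

\begin{proof}
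Fix $j$, let $\lambda=\lambda_j^\gamma(n/j)$, and let $h_1,\dots,h_j$ be an orthonormal basis of an
optimal subspace in \eqref{eqn:minmax} with $t=n/j$. The $2^j$ points
$\sqrt{\lambda/j}\sum_i\pm h_i$ lie in $\Theta^\gamma$. Changing one sign moves $\sqrt n\,Gu$ by at
most $2$. Under the uniform prior on these points, any estimator of a given sign thus errs with
probability at least $\PP(\normal(0,1)>1)>1/7$. Each wrong sign costs at least $\lambda/j$ in
squared error. This is Assouad's argument, and it proves the first inequality.

For the second, consider the estimators $Uy$ with $U$ Hilbert-Schmidt. The maximal risk of $Uy$ on
$\Theta^\gamma$ is the supremum, over $Q\ge0$ with $\tr Q\le1$, of
\[
  J(U,Q)=\tr\left[(I-UG)L^{-\gamma}QL^{-\gamma}(I-UG)^T\right]+\tfrac1n\tr(UU^T).
\]
The set of these $Q$ is convex and weak-$*$ compact in the trace class. The function $J$ is convex
and continuous in $U$. It is affine in $Q$, and weak-$*$ continuous because $L^{-\gamma}$ is
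compact. The minimax theorem \cite{Sion} gives $r_n(\gamma)\le\sup_Q\inf_UJ(U,Q)$. The inner
infimum is the Bayes risk of the prior $\normal(0,L^{-\gamma}QL^{-\gamma})$. It equals
$\tr\Pi(L^{-\gamma}QL^{-\gamma})$, where $\Pi(K)=(I+nKA)^{-1}K$.

For positive compact $K$ and $K'$,
\[
  \Pi(K)-\Pi(K')=(I+nKA)^{-1}(K-K')(I+nAK')^{-1}.
\]
So $\Pi(K)-\Pi(K')$ has the same rank as $K-K'$. Differentiating along a segment shows also that
$\Pi$ is monotone. Now $Q$ is the sum of an operator of rank at most $j-1$ and an operator between
$0$ and $I/j$. Hence the $(2j-1)$th eigenvalue of $\Pi(L^{-\gamma}QL^{-\gamma})$ is at most the
$j$th eigenvalue of $\Pi(L^{-2\gamma}/j)=(jL^{2\gamma}+nA)^{-1}$, which is
$\lambda_j^\gamma(n/j)/j$. Summing over $j$ proves the second inequality. The third follows from
$\lambda_j^\gamma(n/j)\le\omega_n(\gamma)\wedge j^{-2\gamma}$.
\end{proof}

Taking $j\asymp n^{1/(2\gamma+2\alpha+1)}$ in Lemma~\ref{lem:eigen} gives, for every basis,
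\begin{equation}\label{eqn:omega-lower}
  \omega_n(\gamma)\gtrsim n^{-2\gamma/(2\gamma+2\alpha+1)} .
\end{equation}
Thus $r_n$ and $\omega_n$ differ by at most a logarithmic factor, and $a_\varphi\ge\alpha$.

We record two more facts. First, the diagonal pair $(i,i^{-a})$ has
$\omega_n(\gamma)\asymp n^{-2\gamma/(2\gamma+2a+1)}$. The lower bound is \eqref{eqn:omega-lower}
with $a$ in place of $\alpha$, and the upper bound follows from
$\lambda_j^\gamma(t)\le j^{-2\gamma}\wedge t^{-\gamma/(\gamma+a)}$. Second, if two pairs have the
quantities $\omega_n'$ and $\omega_n''$, then their direct sum satisfies
\begin{equation}\label{eqn:omega-sum}
  \omega_n'\vee\omega_n''\le\omega_n\le2(\omega_n'\vee\omega_n'').
\end{equation}
Indeed, at least $\lceil j/2\rceil$ of the $j$ largest eigenvalues come from one summand, and
$t\lambda_j^\gamma(t)$ is nondecreasing in $t$.

\subsection{Rates at a single smoothness}

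\begin{theorem}\label{thm:single}
For a positive function $f$ on $[1,\infty)$, the following are equivalent.
\begin{itemize}
\item[(a)] For some basis, $\xi_n(s)^2\asymp f(n)$.
\item[(b)] For some basis, $r_n(\delta)\asymp f(n)$.
\item[(c)] $f\asymp F$, where $F(n)$ is nonincreasing and tends to $0$, $nF(n)$ is nondecreasing,
and $F(n)\gtrsim n^{-2\delta/(2\delta+2\alpha+1)}$.
\end{itemize}
In this case, one permuted basis has $r_n(\delta)\asymp\xi_n(\gamma)^2\asymp f(n)$ for all
$\gamma\ge\delta$.
\end{theorem}

Since $\delta>0$ is arbitrary and (b) does not involve the prior, this describes the minimax rates
on a Sobolev ball of any order.

\begin{proof}
By Lemma~\ref{lem:bias}(ii), $\xi_n(s)^2\asymp\tr S_n=\sum_j\lambda_j^s(n)$. This function has the
properties in (c), by Lemma~\ref{lem:eigen} and dominated convergence. So does $r_n(\delta)$. It is
nonincreasing because noise can be added to the data. The product $nr_n(\delta)$ is the minimax risk
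on $\sqrt n\,\Theta^\delta$ at noise level $1$, and so is nondecreasing. The other two properties
follow from Lemmas~\ref{lem:eigen} and \ref{lem:minimax} and from \eqref{eqn:omega-lower}.

Assume (c), with $F(1)=1$. Then $F$ is continuous and $tF(t)\to\infty$. We use the standard
discretization of quasi-concave functions from interpolation theory, see \cite{BK}. Let $t_0=1$, and
let $t_{i+1}$ be the least $t$ for which both $F(t)\le F(t_i)/2$ and $tF(t)\ge2t_iF(t_i)$. One of
these is an equality at $t_{i+1}$. So for $t_i\le t\le t_{i+1}$, either $F(t_{i+1})\ge F(t)/2$ or
$t_iF(t_i)\ge tF(t)/2$. Summing two geometric series for the upper bound, we get
\begin{equation}\label{eqn:discrete}
  F(t)\lesssim\sup_i\frac{F(t_i)}{1+t/t_i}\le\sum_i\frac{F(t_i)}{1+t/t_i}\le4F(t).
\end{equation}

Let $N_i=\lceil F(t_i)^{-1/(2\delta)}\rceil$. Take the diagonal pair which has, for each $i$, $N_i$
coordinates with frequency $N_i$ and squared singular value $N_i^{2s}/t_i$. The lower bound on $F$
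gives $N_i^{2s}/t_i\lesssim N_i^{-2\alpha}$, and $N_0+\dots+N_i\lesssim N_i$. So
Lemma~\ref{lem:sort} applies and produces a permuted basis.

By \eqref{eqn:diag} and \eqref{eqn:discrete}, this basis has $\tr S_n\asymp F(n)$ and
$\|B_nL^{-\delta}\|^2\lesssim F(n)$. Here the conjugate summand contributes $O(F(n))$ by (c). Taking
$j=N_i$ in the definition of $\omega_n$ gives
$\omega_n(\delta)\gtrsim\sup_iN_i^{-2\delta}/(1+n/t_i)\gtrsim F(n)$. Since
$\omega_n(\delta)\lesssim r_n(\delta)\le\xi_n(\delta)^2$, all the assertions follow.
\end{proof}

\subsection{The effective degree of ill-posedness}

\begin{theorem}\label{thm:degree}
A function $a:(0,\infty)\to\real\cup\{\infty\}$ equals $a_\varphi$ for some orthonormal basis if and
only if $a\ge\alpha$ and
\begin{equation}\label{eqn:law}
  0\le\frac{2}{2a(\gamma')+1}-\frac{2}{2a(\gamma)+1}\le\frac1\gamma-\frac1{\gamma'}
  \qquad\text{for all }0<\gamma<\gamma' .
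\end{equation}
The basis can be chosen so that all minimax exponents are exact. It can be chosen to be a permuted
basis if and only if $a$ is constant.
\end{theorem}

\begin{proof}
Put $p(\gamma)=2\gamma/(2a(\gamma)+1)$, so that twice the minimax exponent is $p/(1+p)$. Condition
\eqref{eqn:law} says that $p(\gamma)/\gamma$ is nondecreasing and $(1+p(\gamma))/\gamma$ is
nonincreasing.

\smallskip
\textbf{The only if part.} We have seen that $a_\varphi\ge\alpha$. For a nonzero finite dimensional
subspace $E\subset\calH^\gamma$, let
\[
  X_\gamma(E)=\big\|L^\gamma|_E\big\|\ge1,\qquad T(E)=\frac{\sqrt{\dim E}}{\|G|_E\|}.
\]
By \eqref{eqn:minmax}, $1/\omega_n(\gamma)\asymp\inf_E\{X_\gamma(E)^2+n/T(E)^2\}$. For $q\ge0$ and
$\theta=q/(1+q)$, the bound $\omega_n(\gamma)=O(n^{-\theta})$ is therefore equivalent to
\begin{equation}\label{eqn:stability}
  X_\gamma(E)\gtrsim T(E)^q\qquad\text{for all }E .
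\end{equation}
In one direction, use $X^2+n/T^2\ge X^{2(1-\theta)}(n/T^2)^\theta$. In the other, take $n=X^2T^2$,
noting that subspaces with $T<2$ satisfy \eqref{eqn:stability} trivially. By
Lemma~\ref{lem:minimax}, $p(\gamma)$ is the supremum of the $q$ for which \eqref{eqn:stability}
holds.

Let $\gamma<\gamma'$. H\"older's inequality gives $X_\gamma(E)\le X_{\gamma'}(E)^{\gamma/\gamma'}$,
and hence $p(\gamma')/\gamma'\ge p(\gamma)/\gamma$.

Next suppose that \eqref{eqn:stability} holds for $\gamma'$ and $q$. Take $E\subset\calH^\gamma$
with $X=X_\gamma(E)$ and $T=T(E)\ge2$. Let $P$ be the projection onto the frequencies not exceeding
$N=(XT)^{1/\gamma}$. A unit vector $u\in E$ satisfies
\[
  \|u-Pu\|\le\frac1T\le\frac12,\qquad
  \|GPu\|\le\frac{\sqrt{\dim E}+\|G\|}{T},\qquad
  \|Pu\|_{\gamma'}\le N^{\gamma'-\gamma}X=\frac{N^{\gamma'}}{T}.
\]
So $\dim PE=\dim E$, $T(PE)\gtrsim T$ and $X_{\gamma'}(PE)\le2N^{\gamma'}/T$. Applying
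\eqref{eqn:stability} to $PE$ gives $(XT)^{\gamma'/\gamma}\gtrsim T^{1+q}$. This proves
$(1+p(\gamma))/\gamma\ge(1+p(\gamma'))/\gamma'$.

For a permuted basis, $P$ commutes with $A$, so $\|GPu\|\le\|Gu\|$ for any $N$. We may then take
$N=(2X)^{1/\gamma}$, and obtain $X^{\gamma'/\gamma}\gtrsim T^q$. Thus $p(\gamma)/\gamma$ is
constant, and so is $a_\varphi$.

\smallskip
\textbf{The if part.} A constant $a$ is obtained by applying Lemma~\ref{lem:sort} to the pair
$(i,i^{-a})$, or to $(i,e^{-i})$ if $a=\infty$, and using \eqref{eqn:omega-sum}.

In general, choose a sequence $(\gamma_r)_{r\ge1}$ of positive rationals in which each positive
rational occurs along an infinite arithmetic progression of indices. For each $r$ put
$T_r=2^{r^2}$. We define a pair on $\real^{r^2+1}$, with coordinates indexed by $0\le i\le r^2$. The
$i$th coordinate has frequency
\[
  \kappa_i=4^r\left(2^i\,T_r^{\,p(\gamma_r)}\right)^{1/\gamma_r}.
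\]
With $w$ the unit vector proportional to $(2^{-i})_i$, the operator is
\[
  G_r=2^{-r}\left(I-w\otimes w+T_r^{-1}\,w\otimes w\right).
\]

Fix $\gamma$ and write $p=p(\gamma)$ and $\theta=p/(1+p)$. We claim that every unit vector $u$ in
the $r$th block satisfies
\begin{equation}\label{eqn:claim}
  \|u\|_\gamma\ge\tfrac12\,4^{r\gamma}(8\eps)^{-p},\qquad\text{where }
  \eps=2^r\|G_ru\|\in[T_r^{-1},1].
\end{equation}
This is clear if $\eps>1/8$. Otherwise $u=cw+u'$, with $\|u'\|\le\eps$ and $|c|\ge0.99$. The $i$th
coordinate of $w$ is at least $2^{-i}\sqrt3/2$, so $|u_i|\ge2^{-i-1}$ whenever $2^{-i}\ge4\eps$. If
$\gamma\le\gamma_r$, we use the coordinate $i=0$ and the inequality
$p(\gamma_r)\gamma/\gamma_r\ge p$. They give $\|u\|_\gamma\ge\frac124^{r\gamma}T_r^p$, which implies
\eqref{eqn:claim}. If $\gamma>\gamma_r$, we use the largest admissible $i$, for which
$1/(8\eps)\le2^i\le T_r$. Then
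\[
  \|u\|_\gamma\ge\tfrac12\,4^{r\gamma}\,2^{i\left((1+p(\gamma_r))\gamma/\gamma_r-1\right)}
  \ge\tfrac12\,4^{r\gamma}\,2^{ip},
\]
and \eqref{eqn:claim} follows again.

Since $p\le2\gamma$, the claim gives $\|u\|_\gamma\|G_ru\|^p\gtrsim1$ uniformly in $r$. Hence
$\|u\|_\gamma^2+t\|G_ru\|^2\gtrsim t^\theta$, and the direct sum of the blocks has
$\lambda_1^\gamma(t)\lesssim t^{-\theta}$. Its $j$th smallest frequency is at least
$\exp(c'j^{1/3})$, and its $j$th largest singular value is at most $\exp(-c'j^{1/3})$, for some
$c'>0$. We use the bound on $\lambda_1^\gamma$ for $j\le(\log n)^4$, and the bound on the
frequencies for larger $j$. This gives $\omega_n(\gamma)\le n^{-\theta+o(1)}$ for the direct sum.

Now apply Lemma~\ref{lem:sort} to obtain a basis. The last bound is preserved, by
\eqref{eqn:omega-sum} and $a(\gamma)\ge\alpha$.

For the lower bound, let $\gamma$ be rational and let $\gamma_r=\gamma$. Then
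$\|w\|_\gamma\le(r+1)4^{r\gamma}T_r^p$ and $\|G_rw\|\le1/T_r$. So
$\lambda_1^\gamma(n)\ge T_r^{-2p-o(1)}$ for $n\le T_r^{2+2p}$. Along an arithmetic progression of
indices, the ratios of consecutive values of $\log T_r$ tend to $1$. Hence
$\omega_n(\gamma)\ge n^{-\theta-o(1)}$ as $n\to\infty$. This extends to irrational $\gamma$, because
$\omega_n(\gamma)$ is nonincreasing in $\gamma$ and $p$ is continuous by \eqref{eqn:law}.
Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{remark}
Suppose that the minimax rate is the classical one in \eqref{eqn:classical} for all large $\gamma$.
By \eqref{eqn:law}, it is then polynomial for every $\gamma>\alpha+\frac12$. On the other hand, for
any $\gamma_0<\alpha+\frac12$ we may prescribe
\[
  \frac{2}{2a(\gamma)+1}=\frac{2}{2\alpha+1}\wedge\Big(\frac1{\gamma_0}-\frac1\gamma\Big)_+ .
\]
The resulting problem has the classical exponents for large $\gamma$, but admits no polynomial rate
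for $\gamma\le\gamma_0$.
\end{remark}

\subsection{Scaled priors}

In the conjugate case, a suitable scale $R_n$ makes the posterior minimax on $\Theta^s$
\cite{Zanten}, and \cite{Madhuresh} shows the same for a Meyer wavelet prior. We now determine how
far this can fail. Let $\tau_\varphi^*$ be the exponent of $\inf_{R_n>0}\xi_n(s)$.

\begin{theorem}\label{thm:scaled}
For every basis with $a=a_\varphi(s)<\infty$,
\[
  \frac{s}{2s+2a+1+\frac{2a+1}{2a+2s}}\;\le\;\tau_\varphi^*\;\le\;\frac{s}{2s+2a+1}.
\]
For every $a\in[\alpha,\infty)$, each bound is attained by a permuted basis.
\end{theorem}

As $2s>1$, the lower bound is better than the minimax exponent for the degree $a+\frac12$.

\begin{proof}
The upper bound is $m=m_\varphi(s)$, and follows from $r_n(s)\le\xi_n(s)^2$. For $0<m'<m$, the first
inequality of Lemma~\ref{lem:minimax} gives $\lambda_j^s(t)\lesssim(jt)^{-2m'}$ for $j,t\ge1$.
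Splitting the sum at $j=t^{m'/(s-m')}$, we get
\[
  \|S_t\|\lesssim t^{-2m'},\qquad
  \tr S_t\lesssim\sum_j\left((jt)^{-2m'}\wedge j^{-2s}\right)\lesssim t^{-2\delta m'/(s-m')}.
\]
Hence
\begin{equation}\label{eqn:bv}
  b_\varphi(s)\ge m,\qquad v_\varphi\ge\frac{\delta m}{s-m}=\frac{\delta}{2s+2a}.
\end{equation}
Balancing the two terms of \eqref{eqn:xi} gives
\begin{equation}\label{eqn:balance}
  \tau_\varphi^*\ge\frac{b_\varphi(s)}{1+2b_\varphi(s)-2v_\varphi}.
\end{equation}
Equality holds when both exponents are exact, since the bias is bounded below for bounded $t$. The
right side of \eqref{eqn:balance} increases in both exponents, and inserting \eqref{eqn:bv} gives
the lower bound.

The basis built from the pair $(i,i^{-a})$ has $b_\varphi(s)=s/(2s+2a)$ and
$v_\varphi=\delta/(2s+2a)$, so it attains the upper bound. Now add the diagonal pair
$(2^i,2^{-i(a+1/2)})$ before applying Lemma~\ref{lem:sort}. By \eqref{eqn:diag}, this summand has
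$\|B_tL^{-s}\|^2\asymp\tr S_t\asymp t^{-2m}$. It also has
$\lambda_j^s(t)\lesssim t^{-2m}\wedge2^{-2sj}$, so that $\omega_n(s)\le n^{-2m+o(1)}$. By
\eqref{eqn:omega-sum}, $a_\varphi(s)$ is still equal to $a$. Both inequalities in \eqref{eqn:bv}
become equalities with exact exponents, and the lower bound is attained.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Claim \ref{claim:exact}]
Draw $y$ under $u_0$, and then $u$ from $\mu_n^y$. The vector $Z=u-u_0$ is Gaussian with mean
$h=-B_tu_0$. The trace $V$ of its covariance lies between $(t/n)\tr S_t$ and twice this number. The
first inequality is thus Markov's inequality.

For the second, choose $u_0\in\Theta^\gamma$ with $\|h\|=\|B_tL^{-\gamma}\|$, which is possible by
compactness. Diagonalizing the covariance of $Z$, we find for $c>0$ that
\[
  \EE\,e^{-c\|Z\|^2}\le(1+2cV)^{-1/2}\exp\Big(-\frac{c\|h\|^2}{1+2cV}\Big)
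  \le\left(1+2cV+2c\|h\|^2\right)^{-1/2}.
\]
With $c=M^2/\xi_n(\gamma)^2$, this gives $\PP(\|Z\|\le\xi_n(\gamma)/M)\le e/(\sqrt2M)\le2/M$.
\end{proof}

\begin{lemma}\label{lem:dilation}
Let $(L,A)$ be a pair on a finite dimensional space $W$. Then
\begin{equation}\label{eqn:finite}
  \tr S_t\le c\,t^{-1},\qquad\|B_tL^{-\gamma}\|\le c\,t^{-\gamma/(2s)}\qquad(0\le\gamma\le2s),
\end{equation}
where $c$ depends only on $A$.

Let $\tilde A$ be a positive definite operator on a finite dimensional space $W\oplus W'$ whose
compression to $W$ is $A$. Let $\tilde L=L\oplus L'$ with $L'\ge\Omega$, and let $\tilde B_t$,
$\tilde S_t$ belong to the pair $(\tilde L,\tilde A)$. Then for each $\gamma_0>0$, as
$\Omega\to\infty$,
\[
  t^{\gamma/(2s+\alpha)}\,\big\|\tilde B_t\tilde L^{-\gamma}-(B_tL^{-\gamma}\oplus0)\big\|\to0,
  \qquad t^{s/(s+\alpha)}\,|\tr\tilde S_t-\tr S_t|\to0,
\]
uniformly in $t\ge1$ and $\gamma_0\le\gamma\le s$.
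\end{lemma}

\begin{proof}
We have $S_t\le(tA)^{-1}$. This bounds $\tr S_t$ and $\|B_tL^{-2s}\|=\|S_t\|$ by $c/t$, and
$\|B_t\|=\|I-tS_tA\|$ by $c$. The convexity in Lemma~\ref{lem:bias}(i), whose proof applies to any
pair, gives \eqref{eqn:finite}.

Apply \eqref{eqn:finite} to both pairs. It shows that the two expressions tend to $0$ as
$t\to\infty$, uniformly in $L'$ and in $\gamma\in[\gamma_0,s]$. It remains to consider bounded $t$.
As $\Omega\to\infty$, we have $\tilde L^{-\gamma}\to L^{-\gamma}\oplus0$ uniformly in
$\gamma\ge\gamma_0$, and $\tilde B_t\to(I+t(L^{-2s}\oplus0)\tilde A)^{-1}$ uniformly for bounded
$t$. The operator being inverted is block upper triangular, with diagonal blocks $I+tL^{-2s}A$ and
$I$. Its inverse therefore agrees with $B_t$ on $W$. Hence
$\tilde B_t\tilde L^{-\gamma}\to B_tL^{-\gamma}\oplus0$, and likewise
$\tilde S_t=\tilde B_t\tilde L^{-2s}\to S_t\oplus0$.
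\end{proof}

\end{document}
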